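# Simplified Utility Analysis of Differentially Private Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private Riemannian stochastic variance reduced gradient method (DP-RSVRG) of Utpala et al. (2023) has utility guarantees for geodesically strongly convex, nonconvex, and Polyak–Łojasiewicz (PL) objectives. The existing proof of the last two uses a time-varying Lyapunov function whose coefficients solve a backward recursion. We replace it by three linear inequalities between three averages over the run. The strongly convex guarantee follows from the same one-step estimates by a single induction. The algorithm is unchanged, the constants are explicit, and the only external result used is the classical Hessian comparison theorem. The shorter argument also improves the factor $\zeta^{1/2}n^{2/3}$ in the gradient complexity to $n^{2/3}+\sqrt{\zeta n}$, where $n$ is the sample size and $\zeta$ is the curvature constant.

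## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much the output of an algorithm can reveal about one data point. For empirical risk minimization on a manifold, it can be enforced by adding tangent Gaussian noise to the gradients (Han et al., 2022). Utpala et al. (2023) combine this mechanism with variance reduction (Johnson & Zhang, 2013; Zhang et al., 2016), extending the Euclidean method of Wang et al. (2017). Their main theoretical result is the utility guarantee for the resulting algorithm, given for three function classes as their Theorems 6, 7, and 8.

The longest part of their proof is the nonconvex case, on which the PL case depends. Following Reddi et al. (2016) and Zhang et al. (2016), it tracks $F(w_t)+c_t\,\mathrm{dist}^2(w_t,\widetilde w)$, where $\widetilde w$ is the snapshot and

$$c_t=c_{t+1}(1+\beta\eta+2\zeta L^2\eta^2)+L^3\eta^2 .$$

One must then tune $\beta$, solve the recursion, and bound a second sequence of coefficients from below. These last steps are imported from Zhang et al. (2016). We show that all of them can be avoided. Our contributions are the following.

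1. **A simpler proof.** We average the squared gradient, the squared search direction, and the squared distance to the snapshot over the whole run. These three numbers satisfy three linear inequalities, and eliminating two of them gives the nonconvex bound. All three theorems are proved without using any lemma of Utpala et al. (2023) or any earlier convergence result.
2. **Weaker dependence on curvature.** The elimination permits a larger learning rate. The nonconvex and PL complexities become independent of curvature when $\zeta\le n^{1/3}$.

**Organization.** Section 2 fixes the setting and reviews earlier analyses. Section 3 states the guarantees and compares them with the original ones. Section 4 concludes. Appendix A contains the complete proofs.

## 2 Preliminaries and related work

**Riemannian geometry.** Let $\mathcal M$ be a Riemannian manifold of dimension $d$, and let $\mathcal W\subseteq\mathcal M$ be an open, totally normal neighborhood. As usual in this literature, we understand this to mean that any two points of $\mathcal W$ are joined by a unique minimizing geodesic, which lies in $\mathcal W$ and depends smoothly on its endpoints. The map $\mathrm{Exp}^{-1}$ and the parallel transport $\mathrm{PT}$ refer to this geodesic.

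Suppose that $\mathcal W$ has diameter $D_{\mathcal W}$ and sectional curvature at least $-\kappa$, with $\kappa\ge0$. Put $\zeta=\sqrt\kappa D_{\mathcal W}\coth(\sqrt\kappa D_{\mathcal W})$, with $\zeta=1$ when $\kappa=0$.

For $x\in\mathcal W$ and $r=\mathrm{dist}(\cdot,x)$, the Hessian comparison theorem (Lee, 2018, Theorem 11.7) states that on $\mathcal W\setminus\{x\}$,

$$\mathrm{Hess}\,r\preceq\sqrt\kappa\coth(\sqrt\kappa\, r)\,\big(\langle\cdot,\cdot\rangle-dr\otimes dr\big),$$

where the coefficient is $1/r$ when $\kappa=0$. Since $\mathrm{Hess}\,r^2=2\,dr\otimes dr+2r\,\mathrm{Hess}\,r$, it follows that $\mathrm{Hess}\,r^2\preceq2\zeta\langle\cdot,\cdot\rangle$ on $\mathcal W$. Also, $\mathrm{grad}\,r^2(w)=-2\,\mathrm{Exp}_w^{-1}x$.

**Function classes.** The objective is $F=\frac1n\sum_{i=1}^nf_i$. It has a minimizer $w^*\in\mathcal W$, and we write $F^*=F(w^*)$. For a differentiable function $f$, the following conditions are required for all $w,x\in\mathcal W$.

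- $L_0$-Lipschitz: $\|\mathrm{grad}f(w)\|\le L_0$.
- $L$-smooth: $\|\mathrm{grad}f(w)-\mathrm{PT}^{x\to w}\mathrm{grad}f(x)\|\le L\,\mathrm{dist}(w,x)$.
- $\mu$-strongly convex: $f(x)\ge f(w)+\langle\mathrm{grad}f(w),\mathrm{Exp}_w^{-1}x\rangle+\frac\mu2\mathrm{dist}^2(w,x)$.

The PL condition with parameter $\tau$ is $F(w)-F^*\le\tau\|\mathrm{grad}F(w)\|^2$ on $\mathcal W$.

**Tangent Gaussian.** A sample from $\mathcal N_w(0,\sigma^2)$ has independent $\mathcal N(0,\sigma^2)$ coordinates in an orthonormal basis of $T_w\mathcal M$. We use only that its mean is zero and its mean squared norm is $d\sigma^2$.

**Earlier analyses of variance reduction.** The closest simplification is that of Han & Gao (2020), who remove the Lyapunov function by bounding the distance to the snapshot with the triangle inequality. With batch size $b$ and epoch length $m$, this requires $\eta=\mathcal O(\sqrt b/(Lm))$. For the case at hand, $b=1$ and $m=n$, it gives a learning rate of order $n^{-1}$ instead of $n^{-2/3}$, so it does not yield the guarantees below. Demidovich et al. (2024) obtain shorter Lyapunov proofs by passing to different, loopless algorithms. The short Euclidean proof of Lodhi (2026) needs convex components and a random snapshot.

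Several ideas that we use are known. The one-step estimates are, up to constants, those of Zhang et al. (2016), and the distance inequality behind them is due to Bonnabel (2013) and Zhang & Sra (2016). Allen-Zhu & Hazan (2016) bound an accumulated variance partly by itself and then absorb it, using sub-epochs and a weighted snapshot in Euclidean space. Similar absorption arguments appear in Lei et al. (2017), for epochs of geometric length, and in Mishchenko et al. (2020), for random reshuffling. Our induction in the strongly convex case is the standard one for delayed recursions (Feyzmahdavian et al., 2014), and the restart argument is that of Reddi et al. (2016). Our contribution is to show that unweighted averaging suffices for the unmodified, noisy Riemannian method.

## 3 Private Riemannian variance reduced optimization

We index the $T=mS$ steps of $S$ epochs by a single counter $k=0,\dots,T-1$. The current epoch starts at $\bar k=m\lfloor k/m\rfloor$. From $w_0\in\mathcal W$, DP-RSVRG iterates

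$$
\begin{aligned}
v_k&=\mathrm{grad}f_{i_k}(w_k)-\mathrm{PT}^{w_{\bar k}\to w_k}\big(\mathrm{grad}f_{i_k}(w_{\bar k})-\mathrm{grad}F(w_{\bar k})\big)+\xi_k,\\
w_{k+1}&=\mathrm{Exp}_{w_k}(-\eta v_k).
\end{aligned}
$$

Given the past, $i_k$ is uniform on $\{1,\dots,n\}$ and $\xi_k\sim\mathcal N_{w_k}(0,\sigma^2)$ is independent of $i_k$.

**Output I** is $w^{\rm priv}=w_T$. **Output II** is a uniformly chosen point among $w_0,\dots,w_{T-1}$. The **restarted** method makes $K$ calls with Output II, each starting from the preceding output. One call costs $S(n+2m)$ component gradients.

As in the original utility proofs, the clipping thresholds equal $L_0$, so clipping is inactive and is omitted. The noise level is the one prescribed by Utpala et al. (2023, Claim 5):

$$d\sigma^2=\rho KT,\qquad \rho:=\frac{c\,dL_0^2\log(1/\delta)}{n^2\epsilon^2}. \tag{1}$$

Here $c>0$ is a constant, and $K=1$ without restarts. We take (1) as an input and make no claim about the privacy accounting.

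### 3.1 Utility guarantee

**Assumption 1.** *The functions $f_1,\dots,f_n$ are $L$-smooth and $L_0$-Lipschitz on $\mathcal W$.*

The original proofs also take for granted that every geodesic step stays in $\mathcal W$. We follow this convention in Theorems 1–3 and remove it in Proposition 4.

Let $D^2$ and $\Delta$ be positive upper bounds on $\mathbb E\,\mathrm{dist}^2(w_0,w^*)$ and $\mathbb E[F(w_0)-F^*]$, respectively. Write $\lceil x\rceil_+=\max\{1,\lceil x\rceil\}$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

**Theorem 1** (Strongly convex objectives). *Let Assumption 1 hold and let $F$ be $\mu$-strongly convex. Take $\eta=\mu/(7\zeta L^2)$ and $m=\lceil7\zeta L^2/\mu^2\rceil$. For every $S\ge1$, Output I satisfies*

$$\mathbb E[F(w^{\rm priv})-F^*]\le2^{-S}LD^2+\frac{S\zeta L\rho}{\mu^2}. \tag{2}$$

*For $S=\lceil\log_2(\mu^2D^2/(\zeta\rho))\rceil_+$, this is at most*

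$$\frac{(S+1)\zeta L\rho}{\mu^2}=\widetilde{\mathcal O}\left(\frac{d\zeta LL_0^2\log(1/\delta)}{\mu^2n^2\epsilon^2}\right),$$

*and the gradient complexity is $\widetilde{\mathcal O}(n+\zeta L^2/\mu^2)$.*

For the other two classes, fix any $\Lambda\ge\max\{3n^{2/3},2\sqrt{\zeta n}\}$. Given $H>0$, use the parameters

$$m=n,\qquad S=\lceil L\Lambda H/n\rceil,\qquad\eta=H/(nS). \tag{3}$$

Then $\eta\le1/(L\Lambda)$ and $\eta T=H$, and one call costs at most $3(n+L\Lambda H)$ gradients.

**Theorem 2** (Nonconvex objectives). *Let Assumption 1 hold and use (3) with $H=\sqrt{\Delta/(L\rho)}$. Output II satisfies*

$$\mathbb E\|\mathrm{grad}F(w^{\rm priv})\|^2\le4\sqrt{L\Delta\rho}=\frac{4\sqrt c\,L_0\sqrt{dL\Delta\log(1/\delta)}}{n\epsilon}.$$

*The gradient complexity is $\mathcal O\big(n+\frac{\Lambda n\epsilon}{L_0}\sqrt{\frac{L\Delta}{d\log(1/\delta)}}\big)$.*

**Theorem 3** (PL objectives). *Let Assumption 1 hold and let $F$ satisfy the PL condition with parameter $\tau$. Use (3) with $H=4\tau$, and take $K=\lceil\log_2(\Delta/(L\tau^2\rho))\rceil_+$. The restarted method satisfies*

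$$\mathbb E[F(w^{\rm priv})-F^*]\le(16K+1)L\tau^2\rho=\widetilde{\mathcal O}\left(\frac{dL\tau^2L_0^2\log(1/\delta)}{n^2\epsilon^2}\right).$$

*The gradient complexity is $\widetilde{\mathcal O}(n+L\tau\Lambda)$.*

### 3.2 Discussion: comparison with the original guarantees

1. **Strongly convex.** Theorem 1 gives Theorem 6 of Utpala et al. (2023), with the same orders of $\eta$ and $m$. Their printed bound has an extra factor $\mathbb E\,\mathrm{dist}^2(w_0,w^*)$. Ours implies it whenever this factor is bounded below by a positive constant. The factor cannot be kept in general: at $w_0=w^*$ it would assert zero excess risk after a Gaussian step. The estimate that their proof derives before choosing $S$ is (2), up to constants.

2. **Nonconvex and PL.** The choice $\Lambda=3\zeta^{1/2}n^{2/3}$ gives their Theorems 7 and 8, in the exact forms to which they refer, namely their equations (16)–(19). The number of epochs printed as $\mathcal O(1)$ in their Theorem 8 has order $L\tau\zeta^{1/2}n^{-1/3}$ in their proof, as it does in (3). Our additive $n$ is the cost of the first full gradient. It is dominated when the number of epochs is at least one before rounding, and is unavoidable otherwise. The smallest admissible $\Lambda$ improves $\zeta^{1/2}n^{2/3}$ to $n^{2/3}+\sqrt{\zeta n}$.

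3. **Leaving the neighborhood.** Gaussian noise is unbounded, so confinement to $\mathcal W$ is an idealization. The same proofs give the following statement without it.

**Proposition 4.** *Let $A$ be the event that all geodesic steps lie in $\mathcal W$, and let $p=1-\mathbb P(A)$. Without the confinement convention, Theorems 1–3 hold for expectations restricted to $A$, after adding $0$, $pL_0^2/(LH)$, and $pL_0^2/(4L)$ to the respective bounds.*

## 4 Conclusion

The utility of DP-RSVRG follows from three elementary one-step estimates. Averaging them settles the nonconvex and PL cases, and one induction settles the strongly convex case. Removing the Lyapunov function also separates the two constraints on the learning rate, and shows that only one of them involves curvature.

## A Proofs

Write $g_k=\mathrm{grad}F(w_k)$ and $r_k=\mathrm{dist}(w_k,w_{\bar k})$. Let $\mathbb E_k$ denote expectation given everything before step $k$. The second moments below are finite, since $\|v_k\|\le3L_0+\|\xi_k\|$ and step $k$ has length $\eta\|v_k\|$.

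**Lemma 5** (One step). *For any $x\in\mathcal W$ determined before step $k$,*

$$\mathbb E_k\|v_k\|^2\le\|g_k\|^2+L^2r_k^2+d\sigma^2, \tag{4}$$

$$\mathbb E_kF(w_{k+1})\le F(w_k)-\eta\|g_k\|^2+\tfrac12L\eta^2\,\mathbb E_k\|v_k\|^2, \tag{5}$$

$$\mathbb E_k\,\mathrm{dist}^2(w_{k+1},x)\le\mathrm{dist}^2(w_k,x)+2\eta\langle g_k,\mathrm{Exp}_{w_k}^{-1}x\rangle+\zeta\eta^2\,\mathbb E_k\|v_k\|^2. \tag{6}$$

*Proof.* Let $Y=\mathrm{grad}f_{i_k}(w_k)-\mathrm{PT}^{w_{\bar k}\to w_k}\mathrm{grad}f_{i_k}(w_{\bar k})$, so that $\|Y\|\le Lr_k$. By linearity of parallel transport,

$$v_k=g_k+(Y-\mathbb E_kY)+\xi_k .$$

The last two terms are conditionally independent and centered. This proves $\mathbb E_kv_k=g_k$ and (4).

Along the geodesic $t\mapsto\mathrm{Exp}_{w_k}(-t\eta v_k)$, the derivative of $F$ is $L\eta^2\|v_k\|^2$-Lipschitz, and the second derivative of $\mathrm{dist}^2(\cdot,x)$ is at most $2\zeta\eta^2\|v_k\|^2$. Taylor's formula gives

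$$
\begin{aligned}
F(w_{k+1})&\le F(w_k)-\eta\langle g_k,v_k\rangle+\tfrac12L\eta^2\|v_k\|^2,\\
\mathrm{dist}^2(w_{k+1},x)&\le\mathrm{dist}^2(w_k,x)+2\eta\langle v_k,\mathrm{Exp}_{w_k}^{-1}x\rangle+\zeta\eta^2\|v_k\|^2 .
\end{aligned} \tag{7}
$$

Apply $\mathbb E_k$ to obtain (5) and (6). □

### A.1 Proof of Theorem 1

*Proof.* Since $\mathrm{grad}F(w^*)=0$, smoothness gives $\|g_k\|\le L\,\mathrm{dist}(w_k,w^*)$. Adding the strong convexity inequalities at $w_k$ and at $w^*$ gives $\langle g_k,\mathrm{Exp}_{w_k}^{-1}w^*\rangle\le-\mu\,\mathrm{dist}^2(w_k,w^*)$.

Set $u_k=\mathbb E\,\mathrm{dist}^2(w_k,w^*)$, $B=d\sigma^2/(7L^2)$, and $a=\eta\mu=7\zeta L^2\eta^2$. The choice of $m$ and the inequality $\mu\le L$ give $1/m\le a\le1/7$. Since $\mathbb Er_k^2\le2u_k+2u_{\bar k}$, inequalities (4) and (6) with $x=w^*$ yield

$$u_{k+1}\le(1-2a)u_k+\tfrac a7(3u_k+2u_{\bar k})+aB .$$

We claim that $u_k\le U_k:=2^{-k/m}D^2+B$. This holds at $k=0$. If it holds up to $k$, then $u_{\bar k}\le U_{\bar k}\le2U_k$, and so

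$$u_{k+1}\le(1-a)U_k+aB=(1-a)2^{-k/m}D^2+B\le U_{k+1},$$

because $1-a\le e^{-1/m}\le2^{-1/m}$.

Smoothness at $w^*$ now gives $\mathbb E[F(w_T)-F^*]\le\frac L2(2^{-S}D^2+B)$. By (1) and $m\le8\zeta L^2/\mu^2$, we have $B\le\frac87S\zeta\rho/\mu^2$. This proves (2). The stated $S$ makes $2^{-S}D^2\le\zeta\rho/\mu^2$, and the cost is $S(n+2m)$. □

### A.2 Proof of Theorem 2

The next lemma replaces the Lyapunov analysis. It holds for every noise level.

**Lemma 6** (Three averages). *If $\theta:=L\eta$ satisfies $3m^{2/3}\theta\le1$ and $4\zeta m\theta^2\le1$, then Output II satisfies*

$$\mathbb E\|\mathrm{grad}F(w^{\rm priv})\|^2\le\frac{2\Delta_0}{\eta T}+2L\eta\,d\sigma^2,\qquad\Delta_0:=\mathbb E[F(w_0)-F^*].$$

*Proof.* Let $G$, $V$, and $R$ be the averages over $0\le k<T$ of $\mathbb E\|g_k\|^2$, $\mathbb E\|v_k\|^2$, and $\mathbb Er_k^2$. We must bound $G$. Averaging (4) and telescoping (5) give

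$$V\le G+L^2R+d\sigma^2, \tag{8}$$

$$G\le\frac{\Delta_0}{\eta T}+\frac\theta2V. \tag{9}$$

Within an epoch, $r_j$ starts at zero. By (6), with $x$ the snapshot, step $j$ increases the expected squared distance to that snapshot by at most

$$\mathbb E\big[2\eta\|g_j\|r_j+\zeta\eta^2\|v_j\|^2\big]\le\mathbb E\Big[\frac{r_j^2}{2m}+2m\eta^2\|g_j\|^2+\zeta\eta^2\|v_j\|^2\Big].$$

Thus each of the $m$ values $\mathbb Er_k^2$ in an epoch is at most the sum of these nonnegative bounds over that epoch. Averaging over the run gives $R\le\frac12R+2m^2\eta^2G+\zeta m\eta^2V$. Since $2\zeta m\theta^2\le\frac12$, it follows that

$$L^2R\le4m^2\theta^2G+\tfrac12V. \tag{10}$$

Inequalities (8) and (10) give $\frac12V\le(1+4m^2\theta^2)G+d\sigma^2$. Substituting into (9),

$$G\le\frac{\Delta_0}{\eta T}+(\theta+4m^2\theta^3)\,G+\theta\,d\sigma^2 .$$

The coefficient of $G$ on the right is at most $\frac13+\frac4{27}<\frac12$. □

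*Proof of Theorem 2.* The parameters (3) satisfy both conditions of Lemma 6. With $\eta T=H$ and $d\sigma^2=\rho T$, the lemma gives the bound $2\Delta/H+2L\rho H=4\sqrt{L\Delta\rho}$. The cost is at most $3(n+\Lambda\sqrt{L\Delta/\rho})$. □

### A.3 Proof of Theorem 3

*Proof.* Let $\Delta_j$ be the expected excess risk after $j$ calls. Here $\eta T=4\tau$ and $d\sigma^2=\rho KT$, so the PL condition and Lemma 6 give

$$\Delta_{j+1}\le\tfrac12\Delta_j+8KL\tau^2\rho. \tag{11}$$

Hence $\Delta_K\le2^{-K}\Delta+16KL\tau^2\rho\le(16K+1)L\tau^2\rho$. The cost is at most $3K(n+4L\tau\Lambda)$. □

### A.4 Proof of Proposition 4

*Proof.* Consider one call. Let $A_k$ be the event that its first $k$ geodesic steps lie in $\mathcal W$. These events decrease, and $A_k$ is determined before step $k$. Put $\Phi=F-F^*+L_0^2/(2L)$, and write the first line of (7) with $\Phi$ in place of $F$.

Both lines of (7) hold on $A_{k+1}$. Their right-hand sides are nonnegative on all of $A_k$, since they are at least $\Phi(w_k)-\|g_k\|^2/(2L)$ and $\|\mathrm{Exp}_{w_k}^{-1}x+\eta v_k\|^2$, respectively. We may therefore multiply their left-hand sides by $\mathbf 1_{A_{k+1}}$ and their right-hand sides by $\mathbf 1_{A_k}$. Also, (4) holds on $A_k$. Thus Lemma 5 remains valid when each quantity at time $k$ carries the factor $\mathbf 1_{A_k}$.

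The proof of Theorem 1 is unchanged, because $A_k\subseteq A_{\bar k}$. In Lemma 6, only the telescoped term in (9) changes. It becomes

$$\mathbb E\,\Phi(w_0)-\mathbb E[\mathbf 1_{A_T}\Phi(w_T)]\le\Delta_0+\frac{L_0^2}{2L}\big(1-\mathbb P(A_T)\big).$$

Since $A=A_T\subseteq A_k$, this gives Theorem 2 with the additional term $pL_0^2/(LH)$.

For restarts, restrict $\Delta_j$ to the event that the first $j$ calls stay in $\mathcal W$. Let $p_j$ be the probability that the first exit occurs in call $j+1$. Applying the preceding bound conditionally on the start of that call adds $p_jL_0^2/(4L)$ to (11). Since $\sum_jp_j=p$, the total addition to $\Delta_K$ is at most $pL_0^2/(4L)$. □
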